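# A Cubic Query Barrier for Bayesian Optimization with Gaussian Processes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization is applied to problems with hundreds of variables, yet its sharp average-case guarantees treat the dimension as a constant. We ask how large a value can be found with $n$ adaptive queries when the objective is drawn from an isotropic Gaussian process on the unit sphere of $\mathbb R^d$ and $d$ is large. For every budget $d\ll n\ll d^3$, the answer is $(\mathrm{ALG}+o(1))\sqrt d$, where ALG is the explicit constant conjectured to limit efficient algorithms for spherical spin glasses. A local method approaches this value with $O(d)$ noisy evaluations. Exceeding it takes $\Omega(d^3)$ queries, even with unlimited computation and arbitrary noise-free linear measurements. The exponent 3 is optimal for this class of priors. The proof uses a uniform bound for conditioned Gaussian processes to replace the unexplored part of the objective by an independent copy. The results cover the squared-exponential, Matérn and ReLU kernels.

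## Introduction

Expensive black-box objectives arise in robotics, experimental design and the tuning of learning systems. Bayesian optimization models such an objective as a Gaussian process (GP) and uses the posterior to decide where to evaluate next. In high dimension, local search is often preferred to global exploration (Eriksson et al. 2019). Wu et al. (2023) found experimentally that local solutions of GP sample paths are surprisingly good. It is natural to ask how many more evaluations a global method needs before it can do better.

An isotropic GP on a sphere is also a spherical spin glass. For these models, a threshold ALG is attained by efficient algorithms and is conjectured to be the best they can do. The known hardness theorems concern algorithms that are stable under perturbation of their input. A Bayesian optimizer maximizes an acquisition function globally, and need not be stable.

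We prove that ALG is the exact threshold for all algorithms whose number of queries is superlinear and subcubic in the dimension.

The obstacle is adaptivity. The posterior depends on an arbitrary, data-dependent subspace of measurements, and once $n\ge d$ the query points can span the whole input space. We start from an idea that Cardelli et al. (2019) used to certify robustness. They bound a conditioned GP uniformly over a region by combining its small variance there with the metric entropy of the prior. We apply this to the variance that the data *explain*. Wherever that variance is small, the objective is uniformly close to a process independent of the data.

Our contributions are the following.

- We show that exceeding ALG requires $\Omega(d^3)$ linear queries. This gives lower bounds of $\Omega(d^3)$ values, $\Omega(d^2)$ gradients and $\Omega(d)$ Hessians, all tight for the cubic kernel.
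- For polynomial kernels, we prove the same bound for finding a sharply curved local maximum, outside the regime in which the landscape is trivial.
- We implement a gradient method with $O(d)$ noisy values on the sphere, which identifies the Bayes-optimal value for all $d\ll n\ll d^3$.

**Why cubic?** Counting the unknown parameters does not predict the query complexity.

**Example 1.** A Gaussian quadratic form has about $d^2/2$ coefficients. Nevertheless, the shifted power method gets within any fixed relative error of its maximum with $O(1)$ gradients, hence with $O(d)$ values. For the Gaussian cubic form with covariance $(x\cdot x')^3$, the maximum is about $1.657\sqrt d$ (Auffinger, Ben Arous and Černý 2013; Subag 2017), while $\mathrm{ALG}=2\sqrt{2/3}\approx1.633$. Closing any fixed part of this gap requires, up to a constant factor, as many queries as learning the entire function.

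### Related Work

Adaptive noise-free optimization of Brownian motion was studied by Calvin, Hefter and Herzwurm (2017) and by Grill, Valko and Munos (2018). For noisy observations, Scarlett (2018) gives nearly matching bounds in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain cumulative regret $\tilde O(\sqrt n)$ for smooth priors. Their constants depend on $d$, so they do not address budgets polynomial in $d$. Benning and Döring (2024) analyze a fixed number of steps of gradient span algorithms as $d\to\infty$.

The constant ALG, and its attainability from derivatives, are due to Subag (2021), El Alaoui, Montanari and Sellke (2021), and Sellke (2024). The closest lower bounds are those of Huang and Sellke (2021; 2023) for Lipschitz algorithms. Huang and Sellke (2025) treat low-degree algorithms and the hardness of finding stable local optima. Those theorems allow access to the whole input but restrict the computation. Ours restricts only the number of queries, so neither kind of result implies the other. Unconditional query bounds are known for the continuous random energy model (Addario-Berry and Maillard 2020) and for PCA (Simchowitz, El Alaoui and Recht 2018). We know of no earlier superlinear query bound at the threshold ALG.

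Several ingredients of our proof have precedents. We use the Gaussian-channel form of the pinning lemma (Eldan 2020; El Alaoui and Montanari 2022). Our first-moment estimate is a variant of the Kac–Rice computations of Auffinger, Ben Arous and Černý (2013) and Fyodorov (2015), carried out on the bands used by Subag (2021). Forcing a continuous path through a forbidden value is the pattern of overlap-gap arguments (Gamarnik 2021).

## Problem Formulation

Let $f$ be a centred GP on the unit sphere of $\mathbb R^d$ with covariance $\xi(x\cdot x')$, where

$$\xi(t)=\sum_{k\ge0}\alpha_kt^k,\qquad \alpha_k\ge0,\qquad \xi(1)<\infty .$$

We assume that $\xi$ does not depend on $d$, is not affine, and satisfies $\xi(1)-\xi(t)\le L(1-t)^\gamma$ for some $L,\gamma>0$. By Schoenberg (1942), every continuous isotropic kernel that is valid on spheres of all dimensions has such an expansion. Our assumptions hold for squared-exponential kernels, Matérn kernels of any smoothness, and normalized ReLU kernels of any fixed depth.

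We realize the process as

$$f(x)=\sum_k\sqrt{\alpha_k}\,\langle G_k,x^{\otimes k}\rangle,\qquad F=f/\sqrt d,$$

where the tensors $G_k$ have independent standard Gaussian entries. This also defines $f$ inside the unit ball.

A *linear query* is a square-summable sequence of tensors $u$, and its answer is $\langle G,u\rangle=\sum_k\langle G_k,u_k\rangle$. Values of $f$ and its partial derivatives, where they exist, are examples. An algorithm chooses each query, and its output $\hat x$, as a measurable function of the previous answers and of private randomness.

**Problem 1 (Optimal Value).** Determine the supremum $V_d(n)$ of $\mathbb E f(\hat x)$ over algorithms that evaluate $f$ at $n$ points of the sphere and output a point of the sphere. Determine also the supremum $V_d^{\rm lin}(n)\ge V_d(n)$ over algorithms making $n$ linear queries.

The bulk of the spectrum of $\nabla^2F(x)$ ends at $2\sqrt{\xi''(|x|^2)}$. We call a point $x$ of the unit ball an *$(\epsilon,\omega)$-peak* if, for some multiplier $z$,

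$$|\nabla F(x)-zx|\le\omega,\qquad z\ge2\sqrt{\xi''(|x|^2)}+\epsilon .$$

A peak is nearly stationary on its own sphere, and $F$ curves strictly downwards there in almost all directions.

**Problem 2 (Peak Finding).** Determine how many queries are needed to find a peak.

The answer to Problem 1 involves the constants

$$q_*=\sup\{q\in[0,1):q\xi''(q)\le\xi'(q)\},\qquad \mathrm{ALG}=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq. \tag{1}$$

Note that $q\xi''(q)-\xi'(q)=-\alpha_1+\sum_{k\ge3}k(k-2)\alpha_kq^{k-1}$ is nondecreasing.

**Example 2.** The squared-exponential kernel with length scale $\ell$ has $\xi(t)=e^{(t-1)/\ell^2}$. Sudakov minoration on an $\ell$-separated set gives $\mathbb E\max f\ge c\sqrt{d\log(1/\ell)}$ for small $\ell$. We will see how much of this maximum can be found.

## Theoretical Results

Let $\mathcal F_t$ be the information available after $t$ queries, including the private randomness. Let $U_t$ be the span of these queries and $P_t$ the projection onto it. Gaussian conditioning and induction give

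$$G\mid\mathcal F_t\ \sim\ \mathcal N(P_tG,\ I-P_t). \tag{2}$$

The subspace $U_{t+1}$ is already determined by $\mathcal F_t$. We begin with Problem 2.

**Theorem 1.** *Let $\xi$ be a polynomial, let $q_0\in(0,1]$ satisfy $q_0\xi''(q_0)>\xi'(q_0)$, and let $\epsilon>0$. There are $\omega,c>0$ such that, for all large $d$, an algorithm making at most $cd^3$ linear queries outputs an $(\epsilon,\omega)$-peak with $|\hat x|^2\ge q_0$ with probability at most $e^{-cd}$.*

*Proof sketch.* Write $\hat x=m+y$ with $m\perp y$, and let $r_m(y)$ be the part of $F(m+y)$ of degree at least three in $y$.

At each time the queries single out at most $e^{\eta d}$ directions, with $\eta$ small. If $y$ is nearly orthogonal to all of them, the queries explain almost none of the variance of $r_m(y)$. We may then replace $r_m$ by an independent copy. A first-moment bound shows that, at a peak, the normalized radial derivative of this copy avoids one particular value.

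We construct a continuous path of such centres $m$, leading from $0$ to $\hat x$. The radial derivative starts above the forbidden value and ends below it, which is a contradiction. Complete proofs of all the theorems are in the Supplementary Materials. ∎

From any point of value above ALG, a bounded number of gradient steps on a penalized objective lead to a peak. This gives our main result.

**Theorem 2.** *For every $\xi$ as in the Problem Formulation and every $\epsilon>0$, there is $c>0$ such that, for all large $d$, every algorithm that makes at most $cd^3$ linear queries and outputs a unit vector satisfies*

$$\mathbb P\big(f(\hat x)\ge(\mathrm{ALG}+\epsilon)\sqrt d\big)\le e^{-cd}.$$

The matching upper bound adapts the incremental algorithms cited above to evaluations on the sphere.

**Theorem 3.** *For every such $\xi$ and every $\epsilon>0$, there is $C$ such that, for all large $d$, an algorithm using $Cd$ evaluations on the sphere finds a unit vector with $f(\hat x)\ge(\mathrm{ALG}-\epsilon)\sqrt d$ with probability at least $1-\epsilon$. The evaluations may carry independent centred noise of bounded variance.*

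By Dudley's bound and the Borell–TIS inequality, $\max|f|/\sqrt d$ is bounded in $L^2$. Theorems 2 and 3 therefore solve Problem 1 in the following range.

**Corollary 1.** *If $n/d\to\infty$ and $n/d^3\to0$, then both $V_d(n)/\sqrt d$ and $V^{\rm lin}_d(n)/\sqrt d$ converge to $\mathrm{ALG}$.*

### Constant Computation

Evaluating (1) requires one scalar root and one integral.

**Example 3.** For the kernel of Example 2, we have $q_*=\min(\ell^2,1)$ and

$$\mathrm{ALG}=\begin{cases}1/\ell,&\ell\ge1,\\ 2-e^{(1-\ell^{-2})/2},&\ell<1.\end{cases}$$

For $\ell\ge1$ this equals the upper bound $\sqrt{\xi'(1)}$ on $\mathbb E\max F$, so $O(d)$ evaluations nearly optimize $f$. For $\ell<1$, subcubic algorithms stay below $2\sqrt d$. The fraction of the maximum that they can find tends to zero with $\ell$.

### Computational Complexity

A gradient consists of $d$ linear queries and a Hessian of at most $d^2$. Exceeding ALG therefore takes $\Omega(d^2)$ gradients or $\Omega(d)$ Hessians. A cubic form is determined by $O(d^3)$ values, $O(d^2)$ gradients or $d$ Hessians, and its maximum exceeds ALG by Example 1. For $\xi(t)=t^3$, all three lower bounds are thus tight up to constant factors.

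## Application: Infinitely Wide Neural Networks

The normalized kernel of an infinitely wide ReLU network with one hidden layer is

$$\xi(t)=\pi^{-1}\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big).$$

Here $q_*=\cos\vartheta$, where $\cot\vartheta=\pi-\vartheta$, so that $\vartheta\approx0.343$. Formula (1) gives

$$\mathrm{ALG}=\sqrt{(1-\vartheta/\pi)\cos\vartheta}+\int_0^\vartheta\sqrt{\sin(u)/\pi}\,du\approx0.99 .$$

Since $\mathbb E\max F\le\sqrt{\xi'(1)}=1$, a linear number of black-box evaluations finds about 99% of the largest output of the network.

## Conclusion

For isotropic GP priors in high dimension, a local method with a linear budget is as good, to first order, as any method with a subcubic budget. The limiting value is the algorithmic threshold of spin glass theory, obtained here without stability or complexity assumptions. Our results keep the kernel fixed as $d$ grows. For particular kernels, such as the squared-exponential, it remains open whether the plateau ends at $d^3$ or later.

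# Supplementary Materials

We first collect standard facts and prove three general lemmas. The proofs of Theorems 1, 2 and 3 follow. All statements are for sufficiently large $d$.

## Preliminaries

We use the following facts about a centred separable GP $X$ whose variances are at most $\varsigma^2$ (Adler and Taylor 2007).

- **Dudley.** $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering number in the canonical metric.
- **Borell–TIS.** $\mathbb P(\sup X\ge\mathbb E\sup X+u)\le e^{-u^2/2\varsigma^2}$. The same tail holds for a $\varsigma$-Lipschitz function of a standard Gaussian vector.
- **Sudakov–Fernique.** Increasing the canonical metric increases $\mathbb E\sup X$.

On the sphere $|x|^2=q$, the increments satisfy $\mathbb E(f(x)-f(x'))^2\le\xi'(q)|x-x'|^2$. Comparison with a linear process gives

$$\mathbb E\max_{|x|^2=q}F(x)\le\sqrt{q\xi'(q)}. \tag{3}$$

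A *product tensor* is a tensor $\psi=w_1\otimes\dots\otimes w_k$ with all $|w_i|\le1$. Comparison with a sum of $k$ linear processes gives $\mathbb E\sup_\psi\langle G_k,\psi\rangle\le k\sqrt d$. Hence, with probability at least $1-e^{-4d}$,

$$|\langle G_k,\psi\rangle|\le4k\sqrt d\quad\text{for all }k\ge1\text{ and all product tensors }\psi. \tag{4}$$

Let $\mathcal N$ be a subset of the unit ball. We say that $w$ is *$\theta$-orthogonal* to $\mathcal N$ if $|w\cdot v|\le\theta$ for all $v\in\mathcal N$.

**Greedy projection.** Given $|w|\le1$ and a subspace $V_0$, there is a subspace $V$, spanned by $V_0$ and at most $\theta^{-2}$ elements of $\mathcal N$, such that $w-P_Vw$ is $\theta$-orthogonal to $\mathcal N$. Indeed, adding a violating element to $V$ increases $|P_Vw|^2$ by more than $\theta^2$.

Until the end of the proof of Theorem 1, $K$ is the degree of $\xi$, and $G$ is a standard Gaussian vector in $\mathcal H=\bigoplus_{k=1}^K(\mathbb R^d)^{\otimes k}$. The remaining tensors $G_k$ are treated as private randomness of the algorithm.

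## Three Lemmas

The first lemma is the uniform bound described in the Introduction. The operator $A$ is the explained covariance, and it may be random.

**Lemma 1 (Resampling).** *Suppose that $G\mid\mathcal G\sim\mathcal N(\bar G,I-A)$, where $\bar G$ and $0\preceq A\preceq I$ are $\mathcal G$-measurable. Let $G'$ be an independent standard Gaussian vector, and put $\tilde G=G-\bar G+A^{1/2}G'$. Then $\tilde G$ is standard Gaussian and independent of $\mathcal G$. For $\beta\in(0,1/2)$, with probability at least $1-e^{-d}$, both $G$ and $\tilde G$ satisfy (4) and*

$$|\langle G-\tilde G,\psi\rangle|\le C_K\,\beta\sqrt{d\log(1/\beta)}$$

*for all product tensors with $\langle\psi,A\psi\rangle\le\beta^2$.*

*Proof.* Given $\mathcal G$, the vector $\tilde G$ is Gaussian with mean zero and covariance $I$. This proves the first claim.

For deterministic $\psi\in\mathcal H$,

$$\mathbb E\big[e^{\langle G,\psi\rangle-|\psi|^2/2}\mid\mathcal G\big]=e^{\langle\bar G,\psi\rangle-\langle\psi,A\psi\rangle/2}.$$

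Writing $D=G-\tilde G=\bar G-A^{1/2}G'$, we obtain $\mathbb E\,e^{\langle D,\psi\rangle-\langle\psi,A\psi\rangle}=1$. Applying this to multiples of $\psi$ gives

$$\mathbb P\big(|\langle D,\psi\rangle|\ge u,\ \langle\psi,A\psi\rangle\le4\beta^2\big)\le2e^{-u^2/16\beta^2}.$$

Take a union bound over the at most $K(3K/\beta)^{Kd}$ product tensors whose factors lie in a $\beta/K$-net of the unit ball.

Now let $\psi$ be as in the statement, and let $\psi'$ be its factorwise approximation. Since $A\preceq I$, we have $|A^{1/2}\psi'|\le2\beta$. By (4) for $G$ and $\tilde G$, we also have $|\langle D,\psi-\psi'\rangle|\le8K\beta\sqrt d$. ∎

The next lemma is the source of the exponent 3.

**Lemma 2 (Explored directions).** *For every $\beta\in(0,1)$ there is $\theta>0$ such that, for every $\eta>0$, there is $c>0$ with the following property. To each subspace $U\subseteq\mathcal H$ with $\dim U\le cd^3$ one can assign a set $\mathcal N(U)$ of at most $e^{\eta d}$ vectors of the unit ball, so that $|P_U\psi|\le\beta$ for every product tensor $\psi$ with at least three factors $\theta$-orthogonal to $\mathcal N(U)$.*

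*Proof.* Define $\theta$ by $7\sqrt{2\theta}=\beta/2$. Fix a degree $k\le K$ and three positions, say the first three. Call a tuple $(w_1,\dots,w_k)$ of vectors of the unit ball *heavy* if $|P_U(w_1\otimes\dots\otimes w_k)|>\beta$.

Repeatedly select a heavy tuple whose first three vectors are $\theta$-orthogonal to the first three vectors of all earlier selections. We show that this process stops before $M=\lceil e^{\eta d/2}\rceil$ selections. The selected vectors, over all degrees and positions, then form $\mathcal N(U)$.

Suppose instead that $M$ tuples are selected, and let $w\in\mathbb R^{kd}$ be one of them chosen uniformly.

*Pinning.* Put $\lambda=\sqrt d$ and $\eta'=\theta\eta/2k$. Observe $Y_j=\sqrt\lambda\,w+Z_j$ for $j=1,2,\dots$, where the $Z_j$ are independent standard Gaussian vectors. The martingale $\bar w^{(j)}=\mathbb E[w\mid Y_{\le j}]$ has squared norm at most $k$. Hence some $j\le\eta'\sqrt d$ satisfies

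$$\mathbb E|\bar w^{(j+1)}-\bar w^{(j)}|^2\le k/(\eta'\sqrt d).$$

Fix this $j$, and write $\bar w=\bar w^{(j)}$ and $\tilde w=w-\bar w$.

The mutual information between the index of $w$ and $Y_{\le j}$ is at most $jk\lambda/2\le\theta\eta d/4$. By Fano's inequality, an independent posterior sample $w'$ has the same index as $w$ with probability at most $\theta$. So $\mathbb E|\bar w_i|^2=\mathbb E\,w_i\cdot w_i'\le2\theta$ for $i\le3$.

Since $|\tilde w_i|\le2$, replacing the first three factors by $\tilde w_1,\tilde w_2,\tilde w_3$ changes the tensor by at most $|\bar w_1|+2|\bar w_2|+4|\bar w_3|$. This has expectation at most $\beta/2$.

Expand every other factor as $\bar w_i+\tilde w_i$. For each resulting term, the squared norm of its projection onto $U$ has the form

$$p(\tilde w)=\langle T,BT\rangle,\qquad T=\tilde w_{i_1}\otimes\dots\otimes\tilde w_{i_l},\qquad l\ge3.$$

Here $B$ is determined by $Y_{\le j}$, satisfies $0\preceq B\preceq I$, and has rank at most $cd^3$. It suffices to show that $\mathbb E\,p(\tilde w)\to0$ as $c\to0$, uniformly in $d$, because this contradicts heaviness.

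*An unbiased estimator.* Let $Z$ be standard Gaussian. Let $\hat p$ be the polynomial with $\mathbb E_Z\,\hat p(\sqrt\lambda u+Z)=p(u)$ for all $u$, obtained by replacing monomials with Hermite polynomials. The Hermite expansion gives

$$\mathbb E_Z\,\hat p(\sqrt\lambda u+Z)^2=\sum_{i=0}^{2l}\frac{\|\nabla^ip(u)\|_F^2}{i!\,\lambda^i}. \tag{5}$$

Suppose that all blocks of $u$ have norm at most 2. Then $\nabla^ip(u)$ is a sum of at most $C_K$ terms, each obtained by contracting $B$ with blocks of $u$. Up to reindexing, each term is a $d^{i'}\times d^{i-i'}$ matrix of operator norm at most $C_K$. Its rank is at most $d^{i/2}=\lambda^i$. Thus (5) is at most $C_K$.

At $u=0$ only the term $i=2l$ survives. In that case (5) is at most $C_K\|B\|_F^2/d^l\le C_Kc$.

*Change of measure.* Put $Y=\sqrt\lambda\,\tilde w+Z_{j+1}$. Let $\mathbb P_1$ be the law of $(Y_{\le j},Y)$, and let $\mathbb P_0$ be the law of $(Y_{\le j},Z)$ with $Z$ independent. The gradient in $Y$ of the log-likelihood ratio is

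$$\sqrt\lambda\,\mathbb E[\tilde w\mid Y_{\le j},Y]=\sqrt\lambda\,(\bar w^{(j+1)}-\bar w^{(j)}).$$

The Gaussian logarithmic Sobolev inequality bounds relative entropy by half the mean square of this gradient. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le k/2\eta'$.

The event $\mathcal E=\{|\hat p|>c^{1/4}\}$ has $\mathbb P_0(\mathcal E)\le C_K\sqrt c$. By data processing, for small $c$,

$$\mathbb P_1(\mathcal E)\le\frac{k/2\eta'+\log2}{\log\big(1/(C_K\sqrt c)\big)}.$$

Cauchy–Schwarz now gives $\mathbb E\,p(\tilde w)=\mathbb E_1\hat p\le c^{1/4}+\sqrt{C_K\mathbb P_1(\mathcal E)}$, which tends to zero with $c$. ∎

We may assume that $U\mapsto\mathcal N(U)$ is measurable and takes finitely many values. To arrange this, apply the lemma with $\beta/2$ to a finite $\beta/2$-net of the projections in operator norm.

Let $\mathrm{sc}_v$ be the semicircle law of variance $v$. For a symmetric matrix $H$, let $\mathsf W(H,v)$ be the 2-Wasserstein distance between its spectral distribution and $\mathrm{sc}_v$.

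**Lemma 3 (Hessians).** *Let $r$ be a centred GP on a Euclidean space of dimension $N\in\{d-1,d\}$ with covariance $\zeta(y\cdot y')/d$. Assume that $\zeta$ has degree at most $K$ and coefficients in $[0,M]$. Fix a symmetric $H$, a number $v\in[0,M]$ and $\iota>0$. With probability at least $1-e^{-d}$, for all $|y|\le2$, the first three derivatives of $r$ have operator norm at most $C_{K,M}$, and*

$$\mathsf W\big(H+\nabla^2r(y),\,v+\zeta''(|y|^2)\big)\le\mathsf W(H,v)+\iota .$$

*Proof.* The derivative bounds follow from (4).

Fix $y$. The compression of $\nabla^2r(y)$ to $y^\perp$ is a GOE matrix with off-diagonal variance $\zeta''(|y|^2)/d$. So $\nabla^2r(y)$ can be coupled with a full GOE matrix $X$ of this variance at expected squared Frobenius distance $O(1)$. By the Hoffman–Wielandt inequality, $\mathsf W$ is $N^{-1/2}$-Lipschitz in the Frobenius norm.

Let $H'$ be an independent GOE matrix of variance $v/d$. Conjugate $H$ so that it has the same ordered eigenvectors as $H'$. This does not change the law of the spectrum of $H+X$, and it gives $N^{-1/2}\|H-H'\|_F\le\mathsf W(H,v)+\mathsf W(H',v)$. Wigner's theorem for $H'$ and $H'+X$ then shows that the left side of the claim has expectation at most $\mathsf W(H,v)+o(1)$.

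That left side is a $C/d$-Lipschitz function of the standard Gaussian coefficients of $r$. A deviation of $\iota/3$ therefore has probability at most $e^{-\iota^2d^2/C}$. A union bound over a net of size $e^{O(d)}$ and the third-derivative bound complete the proof. ∎

## Proof of Theorem 1

Constants $C,c_0,c_1,c_2$ depend only on $\xi,q_0,\epsilon$. We choose small parameters $\kappa,\chi,\theta,\eta,c$ in this order, and set $\omega=\kappa^4/2$. From now on, *peak* means an $(\epsilon,\omega)$-peak with $|x|^2\ge q_0$.

Let $\mathcal R$ be the event that (4) holds and that $\mathsf W(\nabla^2F(x),\xi''(|x|^2))\le\kappa^4/2$ for all $|x|\le2$. By Lemma 3, $\mathbb P(\mathcal R)\ge1-2e^{-d}$. On $\mathcal R$, the multiplier of any peak is at most a constant $z_{\max}$.

### The slope and its forbidden value

For $q\ge0$ and $s>0$, define

$$\zeta_q(t)=\xi(q+t)-\xi(q)-\xi'(q)t-\tfrac12\xi''(q)t^2,$$

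$$v_0=\xi''(q),\qquad v_1=\xi''(q+s),\qquad \sigma^2=\zeta_q'(s),\qquad \tau^2=\zeta_q''(s)=v_1-v_0 .$$

The hypothesis on $q_0$ implies that $\alpha_k>0$ for some $k\ge3$. Hence $\sigma,\tau>0$.

For $y\perp m$, let

$$r_m(y)=F(m+y)-F(m)-\nabla F(m)\cdot y-\tfrac12y^\top\nabla^2F(m)y .$$

For deterministic $m$, this is a GP on $m^\perp$ with covariance $\zeta_{|m|^2}(y\cdot y')/d$. With $q=|m|^2$ and $s=|y|^2$, we define the *slope* $a(m,y)$ and its forbidden value $\bar a$ by

$$a(m,y)=\frac{\tau^2\;y\cdot\nabla r_m(y)}{\sigma^2+s\tau^2},\qquad \bar a(q,s,z)=z-2\sqrt{v_1}+\frac{\tau^2}{\sqrt{v_1}}.$$

At a peak $m+y$ with multiplier $z$, we have $\bar a\ge\epsilon$. On $\mathcal R$, Taylor's theorem gives $|y\cdot\nabla r_m(y)|\le C|y|^3$, and so $|a(m,y)|\le C|y|$. We can therefore fix a constant $\delta\in(0,q_0)$ such that, on $\mathcal R$,

$$a(m,y)<\bar a\quad\text{whenever }m+y\text{ is a peak and }|y|^2=\delta. \tag{6}$$

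Let $\mathcal P$ be the compact set of triples $(q,s,z)$ with

$$q\ge0,\qquad s\ge\delta,\qquad q_0\le q+s\le1,\qquad 2\sqrt{v_1}+\epsilon\le z\le z_{\max}.$$

On $\mathcal P$, the quantities $\sigma$, $\tau$ and $v_1$ are bounded away from zero.

For $z>2\sqrt v$, write $\Omega_v(z)=\int\log(z-\lambda)\,\mathrm{sc}_v(d\lambda)$. The Stieltjes transform $h=\Omega_v'(z)$ is the solution of $z=1/h+vh$ in $(0,v^{-1/2})$. We have

$$\Omega_v(z)=\min_{0<g\le v^{-1/2}}\Big\{zg-\log g-\frac{vg^2}2-1\Big\},\qquad \int\frac{\mathrm{sc}_v(d\lambda)}{(z-\lambda)^2}=\frac1{h^{-2}-v}. \tag{7}$$

For the first identity, the minimum is attained at $h$, so both sides have derivative $h$, and both equal $\log z+o(1)$ at infinity. The second follows by differentiating the equation for $h$.

Now let $(q,s,z)\in\mathcal P$ and $a\le\bar a$. For some constant $c_0>0$,

$$z-a\ge\sqrt{v_1}+v_0/\sqrt{v_1}\ge2\sqrt{v_0}+2c_0 .$$

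Thus $h=\Omega_{v_0}'(z-a)$ satisfies $h\le v_1^{-1/2}$, with equality when $a=\bar a$. Substituting $g=h$ in the formula for $\Omega_{v_1}(z)$ gives

$$S(a):=\Omega_{v_1}(z)-\Omega_{v_0}(z-a)-\frac{a^2}{2\tau^2}\le-\frac{(a-\tau^2h)^2}{2\tau^2}. \tag{8}$$

In particular, $S(a)\le0$ for all $a\le\bar a$, and $S(\bar a)\le-\epsilon^2/(2\xi''(1))$.

### A first-moment bound

**Lemma 4.** *Let $(q,s,z)\in\mathcal P$. Let $r$ be a centred GP with covariance $\zeta_q(y\cdot y')/d$ on a space $E$ of dimension $N\in\{d-1,d\}$. Let $a\in\mathbb R$, $b\in E$ and a symmetric $H$ be deterministic and bounded in norm by a constant, with $\mathsf W(H,v_0)\le\kappa^4$. Let $\mathcal B$ be the event that some $y\in E$ makes each of*

$$\big||y|^2-s\big|,\qquad |\nabla r(y)+b+Hy-zy|,\qquad \Big|\frac{\tau^2\,y\cdot\nabla r(y)}{\sigma^2+s\tau^2}-a\Big|$$

*at most $\kappa^4$. Write $\varphi$ for the density of $\mathcal N(0,\sigma^2I/d)$ on $E$. For small $\kappa$,*

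$$\mathbb P(\mathcal B)\le e^{-d}+e^{d\,(\Omega_{v_1}(z)-a^2/2\tau^2+C\kappa)}\int_{||y|^2-s|\le\kappa}\varphi\big((z-a-H)y-b\big)\,dy. \tag{9}$$

*If $a=\bar a$, then $\mathbb P(\mathcal B)\le e^{-c_1d}$ for a constant $c_1\in(0,1)$.*

*Proof.* Put $w(y)=(z-H)y-b$. Let $\mathcal D$ be the deterministic set of points $y$ with

$$\big||y|^2-s\big|\le\kappa,\qquad \big|y\cdot w(y)-a(\sigma^2+s\tau^2)/\tau^2\big|\le\kappa .$$

*One solution produces a large volume of approximate solutions.* Suppose that $y_0$ witnesses $\mathcal B$ and that the conclusions of Lemma 3 hold with $\iota=\kappa^4$. Put $M_0=\nabla^2r(y_0)+H-z$, and consider the ellipsoid

$$\{y_0+u:\ u^\top(M_0^2+\kappa^2)u\le\kappa^6\}.$$

On it, $|u|\le\kappa^2$ and $|M_0u|\le\kappa^3$. So the ellipsoid lies in $\mathcal D$, and by Taylor's theorem its points satisfy

$$|\nabla r(y)-w(y)|\le(1+C\kappa)\kappa^3. \tag{10}$$

The function $\lambda\mapsto\frac12\log((z-\lambda)^2+\kappa^2)$ is $1/\kappa$-Lipschitz. On the support of $\mathrm{sc}_{v_1}$, it exceeds $\log(z-\lambda)$ by at most $\kappa^2/\epsilon^2$. Since $\mathsf W(M_0+z,v_1)\le C\kappa^4$, we get

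$$\det(M_0^2+\kappa^2)^{1/2}\le e^{d(\Omega_{v_1}(z)+C\kappa)}.$$

Hence the set of $y\in\mathcal D$ satisfying (10) has volume at least $\mathrm{vol}(B_{\kappa^3})\,e^{-d(\Omega_{v_1}(z)+C\kappa)}$, where $B_{\kappa^3}$ is the ball of radius $\kappa^3$ in $E$.

*The expected volume.* The covariance of $\nabla r(y)$ is $\Sigma_y/d$, where $\Sigma_y=\zeta_q'(|y|^2)I+\zeta_q''(|y|^2)yy^\top$. If $|y|^2=s$ and $y\cdot w=a(\sigma^2+s\tau^2)/\tau^2$, the Sherman–Morrison formula gives

$$w^\top\Sigma_y^{-1}w=\frac{|w|^2-a\,y\cdot w}{\sigma^2}=\frac{|w-ay|^2}{\sigma^2}+\frac{a^2}{\tau^2}.$$

The two outer expressions are Lipschitz functions of the bounded scalars $|y|^2$, $|w|^2$ and $y\cdot w$. So, for $y\in\mathcal D$, the density of $\nabla r(y)$ on the ball (10) is at most $\varphi(w(y)-ay)\,e^{d(-a^2/2\tau^2+C\kappa)}$. That ball has volume at most $e^{C\kappa d}\,\mathrm{vol}(B_{\kappa^3})$. Integrating over $\mathcal D$ and applying Markov's inequality proves (9).

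*The case $a=\bar a$.* Multiply the integrand in (9) by $e^{d\kappa^2(2-|y|^2)/2\sigma^2}$, which is at least 1 on the domain, and integrate over all of $E$. The result is at most

$$e^{C\kappa d}\det\big((z-a-H)^2+\kappa^2\big)^{-1/2}\le e^{d(-\Omega_{v_0}(z-a)+C\kappa)} .$$

Thus $\mathbb P(\mathcal B)\le e^{-d}+e^{d(S(\bar a)+C\kappa)}$, and (8) gives the claim. ∎

### The slope starts above the forbidden value

**Lemma 5.** *For small $\kappa$, with probability at least $1-e^{-c_2d}$, every peak $x$ with multiplier $z$ satisfies $a(0,x)>\bar a(0,|x|^2,z)$.*

*Proof.* Take $q=0$, $r=r_0$, $b=\nabla F(0)$ and $H=\nabla^2F(0)$. These three objects are independent. Moreover $b\sim\mathcal N(0,\alpha_1I/d)$, and $H$ is a GOE matrix of variance $v_0/d$.

On $\mathcal R$, a violating peak witnesses $\mathcal B$ for some $(s,z,a)$ in a fixed $1/d$-net of the set $\{(0,s,z)\in\mathcal P,\ -C\le a\le\bar a\}$. The net has polynomial size, so it suffices to treat one triple.

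Outside an event of exponentially small probability, we have $|b|\le C$, $\|H\|\le2\sqrt{v_0}+c_0$ and $\mathsf W(H,v_0)\le\kappa^4$. Then $B=z-a-H\succeq c_0I$. By (7) and $h\le v_1^{-1/2}$,

$$\tfrac1d\log\det B\ge\Omega_{v_0}(z-a)-C\kappa,\qquad \tfrac1d\operatorname{tr}B^{-2}\le\tau^{-2}+C\kappa .$$

Apply (9) conditionally on $(b,H)$. The average of its integral over $b$ equals

$$(\det B)^{-1}\,\mathbb P\big(\big||Y|^2-s\big|\le\kappa\big),\qquad Y\sim\mathcal N\big(0,(\alpha_1+\sigma^2)B^{-2}/d\big).$$

Since $\alpha_1+\sigma^2=\xi'(s)-sv_0$,

$$\mathbb E|Y|^2\le s-\frac{s\xi''(s)-\xi'(s)}{\tau^2}+C\kappa .$$

The fraction is bounded below by a positive constant, because $s\ge q_0$. By Gaussian concentration, the probability involving $Y$ is exponentially small, at a rate that does not depend on small $\kappa$. Since $S(a)\le0$, the lemma follows from (9). ∎

### The slope cannot take the forbidden value

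Apply Lemma 2 with $\beta=\chi^3$, which fixes $\theta$. Suppose that the algorithm makes $n\le cd^3$ queries. Put

$$\mathcal N_0=\emptyset,\qquad \mathcal N_t=\bigcup_{1\le i\le t}\mathcal N(U_i)\ \ (1\le t\le n),\qquad \mathcal N_{n+1}=\mathcal N_n\cup\{\hat x\}.$$

Each of these sets has fewer than $e^{2\eta d}$ elements, and $\mathcal N_{t+1}$ is $\mathcal F_t$-measurable.

**Lemma 6.** *Let $t\le n$ and $(q,s,z)\in\mathcal P$. Let $e$ be an $\mathcal F_t$-measurable unit vector, and put $m=\sqrt q\,e$. Consider the event that $\mathcal R$ holds and that some $y\perp e$, with $|y|\le1$ and $\theta$-orthogonal to $\mathcal N_t$, makes each of*

$$\big||y|^2-s\big|,\qquad |\nabla F(m+y)-z(m+y)|,\qquad \Big|\frac{\tau^2\,y\cdot\nabla r_m(y)}{\sigma^2+s\tau^2}-\bar a\Big|$$

*at most $\frac34\kappa^4$. If $\chi$ and then $\eta$ are small enough, this event has probability at most $\exp(-c_1d/2)$.*

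*Proof.* Let $E=e^\perp$. Gradients of $r_m$ are taken along $E$.

*Revealing the quadratic part.* Let $\Pi$ project onto the span of the product tensors that have at most two factors in $E$ and all other factors equal to $e$. For an independent standard Gaussian vector $G''$, let $\mathcal G$ be generated by $\mathcal F_t$ and $\Pi(G+\chi G'')$.

By (2), the law of $G$ given $\mathcal G$ is Gaussian with covariance $I-A$, where

$$A=P_t+(I-P_t)\Pi\,\big(\Pi(I-P_t)\Pi+\chi^2I\big)^{-1}\,\Pi(I-P_t).$$

If $\Pi\psi=0$, then $\Pi(I-P_t)\psi=-\Pi P_t\psi$. For such $\psi$ we therefore have

$$\langle\psi,A\psi\rangle\le(1+\chi^{-2})\,|P_t\psi|^2. \tag{11}$$

Let $b$ and $H$ be the gradient and Hessian along $E$, at $m$, of the normalized field built from $G+\chi G''$. Both are $\mathcal G$-measurable. When $G''$ satisfies (4), they are within $C\chi$ of those of $F$. If $\mathcal R$ also holds, they are bounded, and eigenvalue interlacing gives $\mathsf W(H,v_0)\le\kappa^4$ for small $\chi$.

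*Resampling the remainder.* Take $\tilde G$ from Lemma 1, and let $\tilde r$ be the remainder $r_m$ built from $\tilde G$. Given $\mathcal G$, it is a centred GP on $E$ with covariance $\zeta_q(y\cdot y')/d$. We discard the events that (4) fails for $G''$ and that the conclusion of Lemma 1 fails with $\beta=2\chi^2$. Their total probability is at most $2\exp(-d)$.

Let $y$ be as in the statement, and put $\Delta=\nabla r_m(y)-\nabla\tilde r(y)\in E$. By (4), $|\Delta|\le C$.

Let $v\in E$ be any vector of the unit ball that is $\theta$-orthogonal to $\mathcal N_t$. Then $\Delta\cdot v$ is a sum of boundedly many terms $\sqrt{\alpha_k/d}\,\langle G-\tilde G,\psi\rangle$. In each of them, $\psi$ has one factor $v$, at least two factors $y$, and all other factors equal to $m$. So $\Pi\psi=0$, and $|P_t\psi|\le\chi^3$ by Lemma 2. By (11) and Lemma 1,

$$|\Delta\cdot v|\le C\chi. \tag{12}$$

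In particular, $|\Delta\cdot y|\le C\chi$.

If $\Delta\ne0$, apply greedy projection to $w=\Delta/|\Delta|$, starting from $V_0=\mathbb Re$. The residual $v=w-P_Vw$ lies in $E$, so (12) gives

$$|\Delta-P_V\Delta|^2=|\Delta|\,(\Delta\cdot v)\le C\chi .$$

There are at most $\exp(2\eta d/\theta^2)$ possible subspaces $V$, each of bounded dimension. Hence $\Delta$ is within $C\sqrt\chi$ of a vector $\Delta_0$ from an $\mathcal F_t$-measurable list of at most $\exp(3\eta d/\theta^2)$ bounded vectors of $E$.

*Counting.* Project the stationarity condition onto $E$. This gives

$$|\nabla\tilde r(y)+(b+\Delta_0)+Hy-zy|\le\tfrac34\kappa^4+C\sqrt\chi .$$

The third quantity in the statement changes by at most $C\chi$ when $r_m$ is replaced by $\tilde r$. So, for small $\chi$, the point $y$ witnesses $\mathcal B$ for $(\tilde r,\bar a,b+\Delta_0,H)$.

Apply Lemma 4 conditionally on $\mathcal G$, and sum over $\Delta_0$. The probability in question is at most $2\exp(-d)+\exp(3\eta d/\theta^2-c_1d)$, which suffices for small $\eta$. ∎

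### The path

Suppose that $\mathcal R$ and the conclusion of Lemma 5 hold, and that $x=\hat x$ is a peak with multiplier $z$.

For $0\le t\le n$, greedy projection gives a projection $m_t$ of $x$ onto the span of at most $16/\theta^2$ elements of $\mathcal N_t$, such that $x-m_t$ is $\theta/4$-orthogonal to $\mathcal N_t$. We have $m_0=0$, and we set $m_{n+1}=x$. In every case $|m_t|^2=m_t\cdot x$. Thus all the $m_t$ lie on the sphere with diameter $[0,x]$.

Let $E_t$ be a four-dimensional subspace, chosen as a function of $\mathcal N_t$, whose unit vectors are all $\theta/4$-orthogonal to $\mathcal N_t$. Such a subspace exists when $\eta$ is a small multiple of $\theta^2$, by a union bound for a uniformly random subspace. Choose a unit vector $o_t\in E_t$ orthogonal to $x$, $m_t$ and $m_{t+1}$. Join $m_t$ to $m_{t+1}$ by the arc

$$m(u)=(1-u)m_t+u\,m_{t+1}+\sqrt{u(1-u)}\;|m_{t+1}-m_t|\;o_t,\qquad 0\le u\le1 .$$

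The arc has three properties.

1. We have $|m(u)|^2=(1-u)|m_t|^2+u|m_{t+1}|^2=m(u)\cdot x$. Hence $x-m(u)\perp m(u)$.
2. The vector $x-m(u)$ is $\theta/2$-orthogonal to $\mathcal N_t$, because $\mathcal N_t\subseteq\mathcal N_{t+1}$.
3. The point $m(u)$ lies in the span of $E_t$ and at most $32/\theta^2$ elements of $\mathcal N_{t+1}$.

Concatenate the arcs, and stop when $|x-m|^2$ first equals $\delta$. Along this path, $a(m,x-m)-\bar a$ is continuous. It is positive at $m=0$ by Lemma 5, and negative at the end by (6). So it vanishes at some $m^*\ne0$, on the arc of some index $t$.

Take a $1/d$-net of the unit sphere of each subspace allowed by property 3. Together these nets form an $\mathcal F_t$-measurable list of at most $\exp(65\eta d/\theta^2)$ unit vectors. Take also a fixed $1/d$-net of $\mathcal P$ in the coordinates $(\sqrt q,s,z)$.

Choose $e$ from the list near $m^*/|m^*|$, and choose the triple nearest to the parameters at $m^*$. Put $m=\sqrt q\,e$ and $y=P_{e^\perp}x$. Then $m$ and $y$ are within $O(1/d)$ of $m^*$ and $x-m^*$. Since $\omega=\kappa^4/2$, the event of Lemma 6 occurs for this $t$, this $e$ and this triple.

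By a union bound, the probability that $\hat x$ is a peak is at most

$$2\exp(-d)+\exp(-c_2d)+\mathrm{poly}(d)\,\exp\big(65\eta d/\theta^2-c_1d/2\big).$$

The constant $c_1$ and the parameter $\theta$ were fixed before $\eta$. So this bound is exponentially small once $\eta$ is small. Lemma 2 then supplies $c$, which we decrease if necessary. ∎

## Proof of Theorem 2

If $q_*=1$, then $\xi'(1)<\infty$ and $\mathrm{ALG}=\sqrt{\xi'(1)}$. The claim follows from (3) and Borell–TIS.

Assume now that $q_*<1$. We prove the claim with $3\epsilon$ in place of $\epsilon$. Write $T_\xi(q)=\sqrt{q\xi'(q)}+\int_q^1\sqrt{\xi''}$. This is finite, because $\xi''(q)(1-q)^2/2\le\xi(1)-\xi(q)\le L(1-q)^\gamma$. Choose $q_0\in(q_*,1)$ with $T_\xi(q_0)\le\mathrm{ALG}+\epsilon$. Then $q_0\xi''(q_0)>\xi'(q_0)$.

**Truncation.** The part of $f$ of degree above $K$ has variance $\varsigma_K^2=\sum_{k>K}\alpha_k\to0$. Its canonical metric is dominated by that of $f$, whose covering numbers satisfy $\log N(u)\le Cd\log(C/u)$. By Dudley's bound, its expected supremum is at most $C\sqrt d\int_0^{2\varsigma_K}\sqrt{\log(C/u)}\,du$.

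By Borell–TIS, for large $K$ this part and the constant term together contribute at most $\epsilon\sqrt d$ on the sphere, except with exponentially small probability. Reveal them to the algorithm for free. For large $K$, truncation preserves the strict inequality at $q_0$, and it can only decrease $T_\xi(q_0)$. It therefore suffices to bound $\mathbb P(F(\hat x)\ge T_\xi(q_0)+\epsilon)$ for polynomial $\xi$.

**From a high value to a peak.** On the annulus $q_0\le|x|^2\le1$, let

$$\Psi(x)=F(x)-\int_{q_0}^{|x|^2}\big(\sqrt{\xi''(q)}+\epsilon/2\big)\,dq .$$

By (3), (4) and Borell–TIS, the following hold except with exponentially small probability:

- $\Psi$ and its first two derivatives are bounded by $C$ on the annulus;
- $\Psi\le\sqrt{q_0\xi'(q_0)}+\epsilon/4$ on the inner sphere.

Consequently, points of the annulus with $\Psi\ge\sqrt{q_0\xi'(q_0)}+\epsilon/2$ are at distance at least $\epsilon/4C$ from the inner sphere. If $F(\hat x)\ge T_\xi(q_0)+\epsilon$, then $\hat x$ is such a point.

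Starting from $\hat x$, iterate $x^+=\mathrm{Proj}(x+h\nabla\Psi(x))$, where the projection is onto the unit ball and $h<\min(1/C,\epsilon/4C^2)$. Each step is shorter than $\epsilon/4C$. By induction, every step stays in the annulus and satisfies

$$\Psi(x^+)\ge\Psi(x)+|x^+-x|^2/2h .$$

Let $\omega$ be given by Theorem 1. Since $\Psi$ is bounded, one of the first $O(\omega^{-2})$ steps has $|x^+-x|\le h\omega/2$. For that step, $x+h\nabla\Psi(x)=(1+h\mu)x^+$ for some $\mu\ge0$. It follows that $|\nabla\Psi(x^+)-\mu x^+|\le\omega$.

Thus $x^+$ is an $(\epsilon,\omega)$-peak with multiplier $2\sqrt{\xi''(|x^+|^2)}+\epsilon+\mu$, and $|x^+|^2\ge q_0$. It was found with $O(d)$ additional linear queries. By Theorem 1, this has exponentially small probability when $c$ is small. ∎

## Proof of Theorem 3

**Exact gradients.** Fix $0=p_0<p_1<\dots<p_J<1$, and use the convention $\xi'(p_{-1})=0$. Starting from $m_0=0$ and $V_0=\{0\}$, define

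$$g_j=P_{V_j^\perp}\nabla F(m_j),\qquad v_{j+1}=g_j/|g_j|,$$

$$m_{j+1}=m_j+\sqrt{p_{j+1}-p_j}\;v_{j+1},\qquad V_{j+1}=V_j+\mathbb Rv_{j+1}.$$

If $\alpha_1=0$, let $v_1$ be a fixed unit vector instead.

Condition on the components of $G$ along tensors with at most one factor in $V_j^\perp$ and all other factors in $V_j$. These determine $m_{j+1}$. By induction, the remaining components are still standard Gaussian.

The difference $F(m_{j+1})-F(m_j)-\sqrt{p_{j+1}-p_j}\,|g_j|$ involves only the remaining components. It is therefore centred Gaussian with variance $O(1/d)$.

Since $\nabla F(m_j)\in V_{j+1}$, we have $g_{j+1}=P_{V_{j+1}^\perp}(\nabla F(m_{j+1})-\nabla F(m_j))$. This too involves only the remaining components. It is isotropic Gaussian on $V_{j+1}^\perp$, with coordinate variance $(\xi'(p_{j+1})-\xi'(p_j))/d$. Hence, in probability,

$$F(m_J)\to\sum_{j=0}^{J-1}\sqrt{(p_{j+1}-p_j)\big(\xi'(p_j)-\xi'(p_{j-1})\big)}. \tag{13}$$

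**Choice of radii.** If $\alpha_1=0$, then $\mathrm{ALG}=\int_0^1\sqrt{\xi''}$. Small equal steps make (13) approach this value.

If $\alpha_1>0$, then $\xi'(q)/q$ is strictly decreasing on $(0,q_*]$. Put $\Lambda=\xi'(q_*)/q_*$ and $p_{j+1}=\xi'(p_j)/\Lambda$. This sequence increases to $q_*$, and the $j$-th term of (13) equals $\sqrt\Lambda\,(p_{j+1}-p_j)$. These terms sum to $\sqrt{q_*\xi'(q_*)}$. Stop close to $q_*$ and, if $q_*<1$, continue with small equal steps until close to 1.

In both cases, finitely many steps make (13) at least $\mathrm{ALG}-\epsilon/2$.

**Approximate gradients.** By (4), the gradient and Hessian of $F$ are bounded on the ball of radius $\sqrt{p_J}$. Every $|g_j|$ by which we divide has a positive limit. By induction on $j$, errors of size $\omega$ in the projected gradients change $F(m_J)$ by $O(\omega)$. We fix $\omega$ small compared with $\epsilon$.

Before estimating a gradient, round the direction of the current point to a fixed $\omega$-net of the sphere, keeping its norm. This adds an error $O(\omega)$. The rounded point $m$ lies in a deterministic set of size $e^{Cd}$.

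Put $E=m^\perp$, $N=\dim E$ and $\rho=\sqrt{1-|m|^2}$. For unit vectors $u\in E$, let $\phi_m(u)=f(m+\rho u)-f(m)$. Its covariance is $\sum_{k\ge1}b_k(u\cdot u')^k$, with $b_k\ge0$ and $\sum_kb_k\le\xi(1)$.

The covariance operator of $\phi_m$ on $L^2$ of the unit sphere of $E$ has trace at most $\xi(1)$. Its norm is at most $\xi(1)/N$. Indeed, each nonconstant eigenspace has dimension at least $N$, and for the constant one we use $\mathbb E(u\cdot u')^k\le1/N$.

The bias vector

$$\beta_m=\frac N\rho\,\mathbb E_u[\phi_m(u)u]-P_E\nabla f(m)$$

is isotropic Gaussian, with

$$\mathbb E|\beta_m|^2=\frac{N^2}{\rho^2}\sum_{k\ge3}b_k\,\mathbb E(u\cdot u')^{k+1}\le\frac{3\xi(1)}{\rho^2}.$$

By Borell–TIS and a union bound, with probability tending to one, $\|\phi_m\|_{L^2}+|\beta_m|\le C'$ for all possible rounded points. The constant $C'$ does not depend on $d$.

Draw independent uniform unit vectors $u_1,\dots,u_{n'}\in E$, and put

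$$\hat g=\frac N{2\rho n'\sqrt d}\sum_{i=1}^{n'}\big(f(m+\rho u_i)-f(m-\rho u_i)\big)\,u_i .$$

All the evaluation points lie on the unit sphere. Given $f$ and the past, the mean squared error of $\hat g$ as an estimate of $P_E\nabla F(m)$ is $O(1/d+d/n')$. This remains true with independent centred noise of bounded variance. If $n'$ is a large enough multiple of $d$, then all $J$ estimates have error at most $\omega$ with probability at least $1-\epsilon/2$. We project each estimate onto the current $V_j^\perp$ and use it in place of $g_j$.

Finally, round the last iterate to $m$, and output $\hat x=m+\rho u$ with $u$ uniform. Since $\|\phi_m\|_{L^2}\le C'$, the difference $F(\hat x)-F(m)$ tends to zero in probability. The algorithm uses $2Jn'=O(d)$ evaluations. ∎
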